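# FINITE ALGORITHMS FOR EXTENDED CONIC FUNCTIONS AND FOR ANALYTIC FUNCTIONS OF SEVERAL QUADRATICS

Claude

*Autonomous unpublished manuscript*

Lukšan showed that, under regularity assumptions, an extended conic function of $n$ variables can be minimized by two conjugate direction cycles and a final line search. We show that under his assumptions one cycle suffices. We then treat an unknown analytic function of $k$ unknown quadratic and $r$ unknown linear functions which satisfies a definiteness condition. For fixed $k$ and $r$, the gradients at $\lceil k/2\rceil n+O(1)$ random points determine, with probability one, a set of bounded dimension containing all critical points. No algorithm using values and gradients can improve this count by more than an additive constant.

## 1. INTRODUCTION

Let $X\subset R^n$ be open and convex. We study the minimization of

$$F(x)=\varphi\big(q_1(x),\dots,q_k(x),l_1(x),\dots,l_r(x)\big),\qquad x\in X, \tag{1.1}$$

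where $k\ge1$ and $r\ge0$. The $q_j$ are polynomials of degree at most two with gradients $a_j(x)$ and Hessian matrices $G_j$. The $l_i$ are affine functions whose gradients span a subspace $\mathcal C$. Put $\sigma_j(x)=\partial\varphi/\partial q_j$, $\sigma=(\sigma_1,\dots,\sigma_k)$ and $G(\mu)=\sum_j\mu_jG_j$. The gradient of $F$ is

$$g(x)=\sum_j\sigma_j(x)a_j(x)+w(x),\qquad w(x)\in\mathcal C. \tag{1.2}$$

The numbers $k,r$ and an open ball $B\subset X$ are given, but $\varphi$, $q_j$ and $l_i$ are unknown. Arithmetic is exact. We write

$$p=\lceil k/2\rceil,\qquad m=3k+r,\qquad \rho=\rho(k,r)=2k(m+1),$$

and use the following assumptions.

**(A1)** For each $x\in X$, the form $G(\sigma(x))$ is positive definite on $\mathcal C^\perp$.

**(A2)** The function $\varphi$ is real analytic on an open set containing all its arguments in (1.1).

**(A3)** For each $\mu\ne0$, the form $G(\mu)$ has rank at least $\rho$ on $\mathcal C^\perp$.

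The extended conic functions of [16] correspond to $k=r=1$, $G_1>0$ and $\sigma_1>0$. They satisfy (A1), and they satisfy (A3) when $n\ge11$.

Finite termination for a quadratic function goes back to Hestenes and Stiefel [13]. Spedicato [18] and Abaffy and Sloboda [1], among others, extended it to monotone functions of one quadratic. For the conic functions of Davidon [8], where $\varphi$ is known, finite methods were given by Gourgeon and Nocedal [10] and Lukšan [15]. The methods of [14] allow a general $\varphi$ but need its derivatives. The closest result is that of Lukšan [16], who treated an unknown $\varphi$ for $k=r=1$. Under independence assumptions he finds $\mathcal C$ from six gradients. He then minimizes $F$ on two parallel hyperplanes, using up to $n-1$ conjugate directions on each, and searches the line through the two minimizers.

Several quadratics have been considered in other settings. Grigoriev and Pasechnik [12] work with a known polynomial of known quadratics. Bigoni, Marzouk, Prieur and Zahm [2] approximate unknown nonlinear inner functions by fitting their gradients to sampled gradients of $F$. Lower bounds for the approximate minimization of a single quadratic are proved in [4] and [9]. We know of no earlier result giving the number of gradients needed for (1.1).

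As in [16], our algorithms end with a perfect search over a set of small dimension. We count the gradients needed to find this set, and we prove three results.

1. Under (A1) and (A2), $pn+K$ gradients at random points determine, with probability one, a set of dimension at most $d$ containing all critical points. The constants $K,d$ depend on $k,r$ only. If (A3) also holds, one can take $K=k\binom{m+3}{2}$ and $d=k+r-1$ (Theorems 3.1 and 3.2).
2. Let $k=1$ and $n\ge2r+2$, let (A1) hold, and let $\mathcal C$ be known. Then $n+r+2$ gradients suffice for every continuously differentiable $\varphi$. The method is deterministic, stores $O(r+1)$ vectors and returns an affine manifold of dimension at most $r$ (Theorem 4.1).
3. To find a set of dimension at most $d$ containing the minimizer, every adaptive randomized algorithm needs at least $p(n-d)$ evaluations of $F$ and $g$ on the class given by (A1) and (A2) (Theorem 5.1).

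Thus the two cycles of [16] can be replaced by one. In the analytic case one cycle of $n$ gradients is enough even for two quadratics, and two cycles are enough for four, apart from additive constants. We do not claim that these constants are best possible.

Section 2 derives the properties of (1.1) that we need. Section 3 contains the general algorithm, Section 4 the conjugate direction method, and Section 5 the lower bound.

## 2. SOME PROPERTIES OF FUNCTIONS OF SEVERAL QUADRATICS

In this section (A1)–(A3) hold, so that $n\ge\rho>m$. We denote the orthogonal projector onto a subspace $W$ by $P_W$.

A nonzero analytic function on a connected open set vanishes only on a null set. Hence, for a space of such functions of dimension at most $N$, almost surely only the zero function vanishes at $N$ independent uniformly distributed points. We call this the *sampling principle*. We also need a dimension count; for its second part compare [5].

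**Lemma 2.1.** Let $E_\mu$, where $\mu\in R^\kappa$ and $\|\mu\|=1$, be a semialgebraic family of subsets of an affine space, each of codimension at least $\kappa$. Then their union is a null set. In particular, let $A_1,\dots,A_\kappa$ be affine maps such that the linear part of every nontrivial combination has rank at least $\kappa$. Then $A_1(x),\dots,A_\kappa(x)$ are linearly independent for almost all $x$.

**Proof.** If the space has dimension $N$, the pairs $(\mu,x)$ with $x\in E_\mu$ form a semialgebraic set of dimension at most $(\kappa-1)+(N-\kappa)<N$. Projection does not increase dimension [3]. For the second part take $E_\mu=\{x:\sum_j\mu_jA_j(x)=0\}$. □

The decomposition (1.2) is not unique, so we select a convenient one. By a *representation* we mean an identity

$$g=\sum_{j=1}^{\kappa}\sigma_ja_j+w\quad\text{on }X \tag{2.1}$$

with the following properties. The $a_j$ are gradients of polynomials $q_j$ of degree at most two, with Hessians $G_j$, and $\kappa\le k$. The functions $\sigma_j$ and $w$ are analytic, and $w$ takes values in a subspace $\mathcal D$ of dimension at most $r$. Finally, with $Q=P_{\mathcal D}$ and $P=I-Q$,

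$$\operatorname{rank}PG(\mu)P\ge\rho\quad(\mu\neq0),\qquad \operatorname{rank}PG(\sigma(x))P\ge n-r\quad(x\in X). \tag{2.2}$$

Formula (1.2) is a representation with $\mathcal D=\mathcal C$. **We fix a representation for which $\kappa+\dim\mathcal D$ is least.** Until the end of the proof of Theorem 3.1, the symbols $q_j,a_j,G_j,\sigma_j,w$ refer to it. By (2.2), $\kappa\ge1$ and $\sigma(x)\ne0$ on $X$.

**Lemma 2.2.** (a) The functions $\sigma_1,\dots,\sigma_\kappa$ are linearly independent.

(b) Let $u\in\mathcal D$ and let $\alpha_j$ be affine functions of $Qx$. If $u^Tw+\sum_j\sigma_j\alpha_j=0$ on $X$, then $u=0$.

**Proof.** If, say, $\sigma_\kappa=\sum_{j<\kappa}\beta_j\sigma_j$, replace $q_j$ by $q_j+\beta_jq_\kappa$ and omit $q_\kappa$. This preserves (2.1) and (2.2) and lowers $\kappa$, which proves (a).

Suppose that $u\ne0$ in (b). Integration along $u$ gives polynomials $\pi_j$ in $Qx$, of degree at most two, with $u^T\nabla\pi_j=\alpha_j$. Replace $q_j$ by $q_j-\pi_j$ and $w$ by $w+\sum_j\sigma_j\nabla\pi_j$. The new $w$ takes values in $\mathcal D\cap u^\perp$. The forms $G_j$ are unchanged on $\mathcal D^\perp$, so their combinations have at least the same ranks on the larger space $(\mathcal D\cap u^\perp)^\perp$. This contradicts minimality. □

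Choose $x_0,\dots,x_m,x_0',\dots,x_m'$ independently and uniformly in $B$. Let $V$ and $V'$ be the affine hulls of the two groups. Let $V_0$ be the direction space of $V$, and put $W=V_0\cap\mathcal D^\perp$.

**Lemma 2.3.** The following statements hold with probability one, and so do their analogues for $V'$.

(a) The $2\kappa(m+1)$ vectors $Pa_j(x_i)$, $Pa_j(x_i')$ are linearly independent.

(b) $\dim V_0=m$ and $QV_0=\mathcal D$.

(c) For each $\mu\ne0$, the form $G(\mu)$ has rank greater than $2\kappa$ on $W$.

**Proof.** Take the points one at a time and factor out the vectors obtained so far. Every nontrivial combination of the maps $Pa_j$ retains rank at least $\rho-\kappa(2m+1)\ge\kappa$. Lemma 2.1 gives (a). Statement (b) follows from $\dim\mathcal D\le m<n$.

For (c), arrange the vectors $x_i-x_0$ in a matrix $[E_1,E_2]$, where $E_1$ has $\dim\mathcal D$ columns. Almost surely $QE_2=QE_1J$ for a unique matrix $J$. The $m'=m-\dim\mathcal D\ge3\kappa$ columns of
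$$Y=E_2-E_1J=PE_2-PE_1J$$
form a basis of $W$. Given $x_0$, $E_1$ and $QE_2$, the matrix $Y$ has a density on $(\mathcal D^\perp)^{m'}$.

Fix $\mu\neq0$ and put $H=PG(\mu)P$. The matrices $Y$ for which $HY$ has dependent columns form a set of codimension at least $\rho-m'+1\ge\kappa$. Outside this set, $Y\mapsto Y^THY$ is a submersion into the symmetric matrices of order $m'$. Those of rank at most $2\kappa$ have corank at least $\kappa$, and hence codimension at least $\kappa(\kappa+1)/2\ge\kappa$. Lemma 2.1 now gives (c). □

From now on the conclusions of Lemma 2.3 are assumed. Let $L$ be the space of affine functions on $V$. Let $\Sigma$ be the span of the restrictions of the $\sigma_j$ to $V\cap B$, and let $\Sigma L$ be the span of the products of elements of $\Sigma$ and $L$. The next lemma shows that $\Sigma$ can be recovered from $\Sigma L$.

**Lemma 2.4.** (a) The $\sigma_j$ are linearly independent on $V\cap B$.

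(b) Let $u\in\mathcal D$, $h_j\in L$, and $u^Tw+\sum_j\sigma_jh_j=0$ on $V\cap B$. Then $u=0$, the $h_j$ are restrictions of affine functions $\alpha_j$ of $Qx$, and $\sum_j\sigma_j\alpha_j=0$ on $X$.

(c) If $s\in\Sigma L$ and $sh\in\Sigma L$ for every $h\in L$, then $s\in\Sigma$.

**Proof.** By Lemmas 2.1 and 2.3(c), the vectors $P_Wa_j$ are independent near some point $\bar x\in V\cap B$. Put $\Phi(x)=(q_1(x),\dots,q_\kappa(x),Qx)$. By Lemma 2.3(b), both $\Phi$ and its restriction to $V$ are submersions into $R^\kappa\times\mathcal D$ near $\bar x$.

By (2.1), $g$ is orthogonal to the level sets of $\Phi$. Thus $F=\psi\circ\Phi$ in a small neighbourhood $U\subset B$ of $\bar x$, for some smooth $\psi$. The chain rule gives $(\sigma,w)=\nabla\psi\circ\Phi$ in $U$. For $x\in V\cap U$ let
$$\Gamma_x=\{y\in V\cap U:\Phi(y)=\Phi(x)\}.$$
This is a submanifold of $x+W$ of codimension $\kappa$, and $\sigma,w$ are constant on it. We record two facts.

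*(I) Suppose that $f$ is analytic on $X$, is a function of $\Phi$ in $U$, and vanishes on $V\cap U$. Then $f=0$ on $X$.* Indeed, $\Phi(V\cap U)$ is open, so $f$ vanishes on a nonempty open subset of $X$.

*(II) If $h\in L$ is constant on a neighbourhood of $x$ in $\Gamma_x$, then $\partial_vh=0$ for all $v\in W$.* Indeed, the gradient of $h$ along $W$ equals $\sum_j\mu_jP_Wa_j(x)$ for some $\mu$. The function $\sum_j\mu_jq_j-h$ on $x+W$ is critical at $x$ and constant along $\Gamma_x$ near $x$. Differentiating twice along curves in $\Gamma_x$, we see that the form $G(\mu)$ vanishes on the tangent space of $\Gamma_x$. This space has codimension $\kappa$ in $W$, so $G(\mu)$ has rank at most $2\kappa$ on $W$. Lemma 2.3(c) gives $\mu=0$.

Statement (a) follows from (I) and Lemma 2.2(a).

In (b), the affine function $\sum_j\sigma_j(x)h_j$ has the constant value $-u^Tw(x)$ on $\Gamma_x$. By (II), $\sum_j\sigma_j(x)\partial_vh_j=0$ for $x\in V\cap U$ and $v\in W$. By (I) and Lemma 2.2(a), $\partial_vh_j=0$ for each $j$. Since $W$ is the kernel of $Q$ on $V_0$, each $h_j$ is the restriction of an affine function $\alpha_j$ of $Qx$. By (I), $u^Tw+\sum_j\sigma_j\alpha_j=0$ on $X$, and Lemma 2.2(b) gives $u=0$.

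In (c), every element of $\Sigma L$ agrees on $\Gamma_x$ with an element of $L$. Hence multiplication by $s$ maps the finite-dimensional space $L|_{\Gamma_x}$ into itself. This space contains $1$, so the powers of $s$ are linearly dependent on $\Gamma_x$. Thus $s$ takes finitely many values there and is locally constant on $\Gamma_x$.

Choose $v\in W$ and $h\in L$ with $\partial_vh=1$, and write $sh=\sum_j\sigma_jh_j$ with $h_j\in L$. The affine function $s(x)h-\sum_j\sigma_j(x)h_j$ vanishes near $x$ on $\Gamma_x$. By (II),
$$s(x)=\sum_j\sigma_j(x)\,\partial_vh_j .$$
The numbers $\partial_vh_j$ do not depend on $x$. The identity holds on $V\cap U$, and therefore on $V\cap B$. □

**Example.** Let $F=q_1+lq_2$, so that $\sigma=(1,l)$. For any affine $h$ we also have $F=(q_1+lh)+l(q_2-h)$. Thus the $h_j$ in Lemma 2.4(b) need not vanish, and the inner quadratics cannot in general be identified. Our algorithm does not need to identify them.

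Put

$$N_1=k\binom{m+2}{2},\qquad N_2=k(m+1)+r\le N_1 .$$

Choose independent uniform points $\eta_1,\dots,\eta_{N_1}$ in $V\cap B$ and $\eta'_1,\dots,\eta'_{N_2}$ in $V'\cap B$. For a function $f$ write $\bar f=(f(\eta_i))_i\in R^{N_1}$. Let $\mathcal G$ be the row space of the matrix $[Pg(\eta_1),\dots,Pg(\eta_{N_1})]$, and put

$$\mathcal S=\{b\in\mathcal G:\ \bar hb\in\mathcal G\text{ for all }h\in L\}, \tag{2.3}$$

where products are taken coordinatewise. These conditions are linear in $b$, and it suffices to impose them for a basis of $L$.

**Lemma 2.5.** With probability one,

$$\mathcal D=\operatorname{span}\{g(\eta_i)\}\cap\operatorname{span}\{g(\eta_i')\}, \tag{2.4}$$

the map $f\mapsto\bar f$ is injective on $\Sigma L$, and it maps $\Sigma$ onto $\mathcal S$.

**Proof.** On $V\cap B$ the components of $g$ span a space of dimension at most $N_2$. By the sampling principle, a vector $u$ orthogonal to all $g(\eta_i)$ satisfies $\sum_j\sigma_ju^Ta_j+(Qu)^Tw=0$ on $V\cap B$. Lemma 2.4(b) gives $Qu=0$. Hence the first span in (2.4) contains $\mathcal D$, and so does the second. Their images under $P$ lie in the spans of the $Pa_j(x_i)$ and of the $Pa_j(x_i')$, respectively. These meet only in zero by Lemma 2.3(a), which proves (2.4).

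By Lemma 2.3(a), the numbers $u^TPa_j(x_i)$ can be prescribed arbitrarily by the choice of $u$. Hence the functions $u^TPg=\sum_j\sigma_ju^TPa_j$ fill $\Sigma L$, and $\mathcal G$ is the image of $\Sigma L$.

Let $L_2$ be the space of polynomials of degree at most two on $V$. Since $\dim\Sigma L_2\le N_1$, the map $f\mapsto\bar f$ is almost surely injective on $\Sigma L_2\supset\Sigma L$. For $s\in\Sigma L$, the condition $\bar s\in\mathcal S$ is therefore equivalent to $sL\subset\Sigma L$. By Lemma 2.4(c), it is equivalent to $s\in\Sigma$. □

The idea of intersecting spans of gradients in (2.4) comes from [16, Lemma 2.1].

## 3. THE ALGORITHM FOR SEVERAL QUADRATICS

Lemma 2.5 gives the weights $\sigma_j$ at the sample points of $V$, at a cost independent of $n$. The symmetry of the Hessians will give the weights at almost every other point. What remains is a linear problem. Put

$$N_3=p(n-m-1)+k .$$

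**Algorithm 3.1.**

*Step 1:* Choose $V,V',\eta_i,\eta_i'$ as in Section 2. Choose further independent uniform points $\xi_1,\dots,\xi_{N_3}$ in $B$. Compute $g$ at all $\eta_i,\eta_i',\xi_i$.

*Step 2:* Compute $\mathcal D$ by (2.4). Set $P:=I-P_{\mathcal D}$, $W:=V_0\cap\mathcal D^\perp$ and $Z:=\mathcal D^\perp\cap W^\perp$. Write each $x\in R^n$ as $x=y(x)+z(x)$ with $y(x)\in V$ and $z(x)\in Z$.

*Step 3:* Compute a basis $s_1,\dots,s_\kappa$ of the space (2.3). Find any affine maps $A_j:V\to\mathcal D^\perp$ such that
$$\sum_j (s_j)_iA_j(\eta_i)=Pg(\eta_i),\qquad 1\le i\le N_1 .$$
Denote their linear parts by $H_j$.

*Step 4:* Define affine maps $b_j:R^n\to W$ by
$$v^Tb_j(x)=v^TA_j(y(x))+z(x)^TH_jv,\qquad v\in W .$$
For $1\le i\le N_3$, solve $\sum_jt_{ji}b_j(\xi_i)=P_Wg(\xi_i)$ for the numbers $t_{ji}$.

*Step 5:* Find symmetric operators $T_j$ on $Z$ such that
$$\sum_jt_{ji}T_jz(\xi_i)=P_Z\Big(g(\xi_i)-\sum_jt_{ji}A_j(y(\xi_i))\Big),\qquad 1\le i\le N_3. \tag{3.1}$$
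Extend $A_j$, and with it $H_j$, to $R^n$ by $A_j(x):=b_j(x)+P_ZA_j(y(x))+T_jz(x)$.

*Step 6:* Return the set
$$\mathcal A=\Big\{x:\ \sum_j\mu_jA_j(x)=0\ \text{ for some unit vector }\mu\text{ with }\operatorname{rank}\sum_j\mu_jH_j\ge n-r\Big\}. \tag{3.2}$$

The following lemma determines the leading term of the cost. Symmetry saves about half of the evaluations, as it does in the estimation of sparse Hessians [17].

**Lemma 3.1.** With probability one, the only symmetric operators $T_j$ on $Z$ satisfying

$$\sum_j\sigma_j(\xi_i)T_jz(\xi_i)=0,\qquad 1\le i\le N_3, \tag{3.3}$$

are $T_1=\dots=T_\kappa=0$.

**Proof.** By Lemma 2.3(b), $R^n=V_0\oplus Z$, so $z(x)$ is well defined and $\dim Z=n-m$. The matrix of (3.3) is analytic in $(\xi_i)\in B^{N_3}$. It therefore suffices to find one configuration for which it has full column rank.

Let $e_1,\dots,e_{n-m}$ be an orthonormal basis of $Z$, and let $e_0$ be their sum. By Lemma 2.4(a) and continuity, for small $\varepsilon>0$ the $\sigma_j$ are linearly independent on each slice $(V+\varepsilon e_\nu)\cap B$. Choose $p$ random points in each slice with $\nu\ge1$, and $k-p$ random points in the slice with $\nu=0$. This gives $N_3$ points. By the sampling argument, almost surely any $\kappa$ of the corresponding vectors $\sigma(\xi_i)$ are linearly independent.

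Let $\nu,\lambda\ge1$ be distinct. By (3.3) and symmetry, the vector $(e_\lambda^TT_je_\nu)_j\in R^\kappa$ is orthogonal to $\sigma(\xi_i)$ at all points of the slices $\nu$ and $\lambda$. There are $2p\ge\kappa$ such points, so the vector is zero. Hence all $T_j$ are diagonal.

It follows that $(e_\nu^TT_je_\nu)_j$ is orthogonal to $\sigma(\xi_i)$ at all points of the slices $\nu$ and $0$. There are $k\ge\kappa$ such points, so the diagonal entries vanish too. □

**Theorem 3.1.** Let (A1)–(A3) hold. Algorithm 3.1 uses

$$N_1+N_2+N_3\le pn+k\binom{m+3}{2}$$

gradients. With probability one all its steps are defined, and $\mathcal A$ is a semialgebraic set of dimension at most $k+r-1$ containing every critical point of $F$.

**Proof.** The count follows from $\binom{m+2}{2}+m+2=\binom{m+3}{2}$ and $r\le p(m+1)$.

By Lemma 2.5, Step 2 finds $\mathcal D$, and $\dim\mathcal S=\kappa$. After an invertible linear change of the $q_j$ we may assume that $s_j=\bar\sigma_j$. The system in Step 3 then has the solution $A_j=Pa_j$.

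For any solution, the components of $\sum_j\sigma_j(A_j-Pa_j)$ lie in $\Sigma L$ and vanish at the $\eta_i$. Hence they vanish on $V\cap B$. Apply Lemma 2.4(b), with $u=0$, to the coordinates in a basis of $\mathcal D^\perp$. We obtain affine maps $R_j:\mathcal D\to\mathcal D^\perp$ such that the maps
$$\hat A_j(x)=Pa_j(x)+R_j(Qx)$$
agree with $A_j$ on $V$ and satisfy

$$Pg=\sum_j\sigma_j\hat A_j\quad\text{on }X. \tag{3.4}$$

Since $Q$ vanishes on $W$ and $Z$, we have $H_jv=PG_jv$ for $v\in W$, and
$$\hat A_j(x)=A_j(y(x))+PG_jz(x).$$
The symmetry of $G_j$ gives $v^TPG_jz=z^TH_jv$ for $v\in W$ and $z\in Z$. Therefore $b_j=P_W\hat A_j$.

By Lemmas 2.1 and 2.3(c), the vectors $b_j(x)$ are independent for almost all $x$. The $\xi_i$ are independent of the data defining the $b_j$. Thus, by (3.4), Step 4 almost surely gives $t_{ji}=\sigma_j(\xi_i)$.

Again by (3.4), the symmetric operators $T_j=P_ZG_j|_Z$ solve (3.1). By Lemma 3.1 there is no other solution. Hence the extensions in Step 5 are the maps $\hat A_j$.

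Let $x$ be a critical point and put $\mu=\sigma(x)/\|\sigma(x)\|$. Then $\sum_j\mu_jA_j(x)=0$ by (3.4). Moreover $\sum_j\mu_jH_jP=PG(\mu)P$ has rank at least $n-r$ by (2.2). Thus $x\in\mathcal A$. Finally, each admissible $\mu$ in (3.2) contributes an affine manifold of dimension at most $r$, and $\mu$ ranges over a subset of a sphere of dimension $\kappa-1\le k-1$. □

We next remove (A3). The replacement of a polynomial of small rank by polynomials of lower degree is a standard regularization argument; see [11].

**Theorem 3.2.** For every $k\geq1$ and $r\geq0$ there are constants $K$ and $d$ with the following property. If (A1) and (A2) hold, then the gradients at no more than $pn+K$ random points, chosen in advance, determine a semialgebraic set of dimension at most $d$ which contains every critical point of $F$ with probability one.

**Proof.** Here $q_j$ and $G_j$ again refer to (1.1). Put
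$$k_t=k-t,\qquad r_0=r,\qquad r_{t+1}=2r_t+\rho(k_t,r_t)\quad(0\le t<k),$$
and $d=k+r_k$. If $n\le r_k$, return $R^n$. Assume that $n>r_k$.

Suppose that (A3) fails. After a linear change of the $q_j$, the form $G_k$ has rank less than $\rho$ on $\mathcal C^\perp$. Let $P$ be the projector onto $\mathcal C^\perp$. The range of $G_k$ lies in $\mathcal C+G_k\mathcal C+\operatorname{range}(PG_kP)$. Hence
$$\mathcal C'=\mathcal C+\operatorname{range}G_k+\operatorname{span}\{a_k(0)\}$$
has dimension at most $r_1$.

Both $q_k$ and the $l_i$ are polynomials in $P_{\mathcal C'}x$. Thus $F$ has the form (1.1) with parameters $(k_1,r_1)$ and an analytic outer function. Condition (A1) persists, because $\mathcal C'^\perp\subset\mathcal C^\perp$ and $G_k$ vanishes on $\mathcal C'^\perp$.

Repeat this reduction as long as (A3) fails. It cannot remove all the quadratics, since (A1) would then force $n\le r_k$. Hence $F$ satisfies (A1)–(A3) with parameters $(k_t,r_t)$ for some $t<k$.

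Run Algorithm 3.1 for every $t<k$. Each run needs at most $pn$ points $\xi_i$, so one list of $pn$ points serves all runs. The total number $K$ of the other points depends on $k,r$ only. Discard a run if one of its steps is undefined or if it gives $\kappa>k_t$. By (3.2), each remaining run returns a set of dimension at most $k_t+r_t-1\le d$. By Theorem 3.1, the union of these sets almost surely contains all critical points. □

**Comments.**

1) If $F$ has a global minimizer in $X$, a perfect search over the part of the returned set lying in $X$ finds one. The description (3.2) is obtained by linear algebra, in a number of operations polynomial in $n$. A related parametrization of critical points, for known quadratics, is used in [12].

2) For $k=1$ the set (3.2) is empty or an affine manifold. For an analytic extended conic function with $n\ge11$, Algorithm 3.1 needs $n+17$ gradients and one line search, without any independence assumption. For $k=2$ and $r=0$, under (A1)–(A3), the final search is over a set of dimension at most one.

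3) Only the directions of the gradients are used. Multiplying them by nonzero numbers rescales the coordinates of $\mathcal G$ and $\mathcal S$ and the numbers $t_{ji}$ accordingly, and the proof is unaffected.

4) When $\mathcal C$ is unknown, some assumption beyond smoothness is necessary. Given finitely many points and any unit vector $c$, choose a smooth bump $\psi\geq0$ whose support avoids zero and the values of $c^Tx$ at these points. Then $\|x\|^2-\psi(c^Tx)$ has the same values and gradients there as $\|x\|^2$. For a high enough bump, its global minimizers are nonzero multiples of $c$.

## 4. A CONJUGATE DIRECTION METHOD WITH ONE CYCLE

We now let $k=1$, assume only that $\varphi$ is continuously differentiable, and suppose that $\mathcal C$ is known and has dimension $r$. We omit the index $j$. By (A1) we may assume that $\sigma>0$ and that $G$ is positive definite on $\mathcal C^\perp$. Let $P$ be the projector onto $\mathcal C^\perp$, and put
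$$h(x)=Pg(x)=\sigma(x)Pa(x).$$
All critical points lie in the $r$-dimensional affine manifold
$$\mathcal A=\{x:Pa(x)=0\},$$
as observed for $r=1$ in [16, Lemma 2.4].

Choose $x_0,\dots,x_r\in X$ whose projections onto $\mathcal C$ are affinely independent. If $h$ vanishes at all of them, their affine hull is $\mathcal A$. Otherwise renumber them so that $h(x_0)\ne0$, and scale $q$ so that $\sigma(x_0)=1$.

Let $n\ge2r+2$. Then there is a nonzero $v\in\mathcal C^\perp$ orthogonal to all $h(x_i)$. We take it so short that $x_0-v$ and all $x_i+v$ lie in $X$. Put $y=PGv$, so that $v^Ty>0$, and put $\mathcal E=\mathcal C^\perp\cap y^\perp$.

The next lemma is a variant of [16, Lemmas 2.2 and 2.3]. Our choice of $v$ removes their exceptional cases.

**Lemma 4.1.** The equation $\lambda_+h(x_0+v)+\lambda_-h(x_0-v)=2h(x_0)$ has a unique solution, and

$$y=\lambda_+h(x_0+v)-h(x_0). \tag{4.1}$$

If $s\in\mathcal E$ and $x=x_i+v+s\in X$, then $v^Th(x)>0$ and

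$$Pa(x_i)+PGs=\frac{v^Ty}{v^Th(x)}\,h(x)-y. \tag{4.2}$$

**Proof.** The vectors $h(x_0)$ and $y$ are independent, because $h(x_0)\neq0$ and $v^Th(x_0)=0<v^Ty$. Since $h(x_0\pm v)=\sigma(x_0\pm v)(h(x_0)\pm y)$, the unique solution is $\lambda_\pm=1/\sigma(x_0\pm v)$. This gives (4.1).

Next, $h(x)=\sigma(x)(Pa(x_i)+y+PGs)$. We have $v^TPa(x_i)=0$ and $v^TPGs=y^Ts=0$. Hence $v^Th(x)=\sigma(x)v^Ty$, and (4.2) follows. □

Thus one gradient gives one product $PGs$. We use each product on all $r+1$ parallel manifolds at once, in the manner of the seed method for several right-hand sides (see [7]). Let $\Pi=P-yy^T/y^Ty$ be the projector onto $\mathcal E$.

**Algorithm 4.1.**

*Step 1:* Compute $h(x_0),\dots,h(x_r)$. If they all vanish, return the affine hull of the $x_i$. Otherwise renumber the points, choose $v$ as above, and compute $y$ by (4.1).

*Step 2:* Set $f_0:=h(x_0)$. For $1\le i\le r$, compute $f_i:=Pa(x_i)$ by (4.2) with $s=0$. Set $z_i:=x_i$ for all $i$.

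*Step 3:* If all $\Pi f_i$ vanish, return the affine hull of the $z_i$. Otherwise choose $i$ with $\Pi f_i\ne0$ and set $s:=-\Pi f_i$.

*Step 4:* Choose $\alpha\ne0$ with $x_0+v+\alpha s\in X$. Compute the gradient there, and obtain $u:=PGs$ from (4.2) and $Pa(x_0)=h(x_0)$. For $0\le j\le r$ set
$$\beta_j:=-\frac{s^Tf_j}{s^Tu},\qquad z_j:=z_j+\beta_js,\qquad f_j:=f_j+\beta_ju .$$

*Step 5:* If $\Pi f_i=0$, go to Step 3. Otherwise set
$$s:=-\Pi f_i+\frac{u^T\Pi f_i}{u^Ts}\,s$$
and go to Step 4.

**Theorem 4.1.** Let $k=1$, let $\varphi$ be continuously differentiable, and let (A1) hold. Suppose that $\mathcal C$ is known, $\dim\mathcal C=r$ and $n\ge2r+2$. Then Algorithm 4.1 returns $\mathcal A$ after at most $n+r+2$ gradient evaluations. It stores $O(r+1)$ vectors and uses no line search.

**Proof.** Throughout the computation $f_j=Pa(z_j)$, $v^Tf_j=0$ and $z_j-x_j\in\mathcal E$.

For a fixed $i$, Steps 4 and 5 are the conjugate gradient method [13] for the symmetric positive definite operator $\Pi G$ on $\mathcal E$, with residual $\Pi f_i$. Its directions are nonzero and mutually conjugate. When the residual vanishes, they span an invariant subspace of $\Pi G$. By conjugacy and the choice of the $\beta_j$, every $f_j$ is then orthogonal to this subspace.

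The orthogonal complement of that subspace in $\mathcal E$ is invariant too, so all later directions and residuals $\Pi f_j$ stay in it. By induction, Step 4 is executed at most $\dim\mathcal E=n-r-1$ times. Steps 1 and 2 use $(r+3)+r$ gradients, which gives the stated total.

At the end each $f_j$ is a multiple of $y$ and is orthogonal to $v$, so $f_j=0$. Thus the $z_j$ lie in $\mathcal A$. Their projections onto $\mathcal C$ are affinely independent, so their affine hull is $\mathcal A$. □

For an extended conic function with $n\ge4$, this gives $n+3$ gradients and one final line search. Suppose that $\mathcal C$ is first found from the six gradients of [16, Lemma 2.1], that is, the intersection in that lemma is one-dimensional. One of the six points can be reused, and the total is at most $n+8$. The two cycles of [16] take up to $2(n-1)$ conjugate direction steps, each requiring at least one gradient.

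## 5. A LOWER BOUND

We consider algorithms which evaluate $F$ and $g$ at $N$ points and then return a set of Hausdorff dimension at most $d$. Each point, and the returned set, may depend on a random seed and on all previous answers. The algorithm *succeeds* if the set contains a global minimizer. The choices of points and the event of success are assumed to be measurable.

Let $\Omega$ be the set of $k$-tuples $S=(S_1,\dots,S_k)$ of symmetric positive definite matrices of order $n+1$. Write $\hat x=(1,x)\in R^{n+1}$, $e_0=(1,0,\dots,0)$, and
$$q_j(x)=\hat x^TS_j\hat x,\qquad S(\theta)=\sum_{j=1}^k\theta^jS_j .$$
Define $F_S(x)=1/\theta$, where $\theta$ is the unique positive root of

$$\hat x^TS(\theta)\hat x=\sum_{j=1}^k\theta^jq_j(x)=1. \tag{5.1}$$

By the implicit function theorem, $F_S$ has the form (1.1) on $X=R^n$. Its outer function is analytic, does not depend on $S$, and has positive partial derivatives in the $q_j$. Thus (A1) and (A2) hold. The linear functions do not occur, so $r$ is arbitrary.

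The gradient of $F_S$ consists of the last $n$ coordinates of
$$\frac{2S(\theta)\hat x}{\theta^2\,\hat x^TS'(\theta)\hat x}.$$
Hence a critical point $x^*$ and its root $\theta^*$ are characterized by

$$S(\theta^*)\hat x^*=e_0. \tag{5.2}$$

The function $e_0^TS(\theta)^{-1}e_0$ has negative derivative and decreases from $\infty$ to $0$ on $(0,\infty)$. Therefore (5.2) has exactly one solution, and it is analytic in $S$. Since $F_S\ge q_1$, the function $F_S$ is coercive and $x^*$ is its global minimizer.

At the $\nu$-th point $x_\nu$ we disclose

$$\theta_\nu,\qquad S(\theta_\nu)\hat x_\nu,\qquad \hat x_\nu^TS'(\theta_\nu)\hat x_\nu . \tag{5.3}$$

These data determine the value and the gradient. Fix the random seed. A *cell of level $i$* is the set of all $S\in\Omega$ giving the same data at the first $i$ points. For given $\theta_\nu$, the last two quantities in (5.3) are linear in $S$, and their values imply (5.1). Hence a cell is the intersection of $\Omega$ with an affine space. Null sets in a cell refer to Lebesgue measure on that space.

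With a cell $\Lambda$ of level $i$ we associate the space $\mathcal N$ of all $R^{n+1}$-valued polynomials $u(\theta)$ of degree less than $p$ such that $u(\theta_\nu)^T\hat x_\nu=0$ for $\nu\le i$. Then

$$\dim\mathcal N\ge p(n+1)-i. \tag{5.4}$$

For $u\in\mathcal N$ put $f_u(S)=u(\theta^*)^T\hat x^*$. We call $\Lambda$ *undecided* if some $f_v$, $v\in\mathcal N$, is not identically zero on $\Lambda$.

For $u,v\in\mathcal N$ consider the perturbation

$$\Delta(\theta)=\theta\big(u(\theta)v(\theta)^T+v(\theta)u(\theta)^T\big) \tag{5.5}$$

of $S(\theta)$. It has no constant term and has degree at most $2p-1\le k$. Moreover $\Delta(\theta_\nu)\hat x_\nu=0$, and $\hat x_\nu^T\Delta(\theta)\hat x_\nu$ has a double zero at $\theta_\nu$. Hence $\Delta$ is a direction within $\Lambda$. Singular matrix polynomials with prescribed eigenpairs also occur in the inverse eigenvalue problem studied in [6].

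**Lemma 5.1.** Let $\Lambda$ be an undecided cell of level $i$.

(a) For each nonzero $u\in\mathcal N$, we have $f_u\ne0$ almost everywhere in $\Lambda$.

(b) The differential of $S\mapsto x^*$ on $\Lambda$ has rank at least $n-i/p$ almost everywhere.

**Proof.** Denote derivatives in the direction (5.5) by dots. Differentiation of (5.2) gives
$$S(\theta^*)\dot{\hat x}^*+\dot\theta^*S'(\theta^*)\hat x^*+\Delta(\theta^*)\hat x^*=0 .$$
Multiply by $\hat x^{*T}$ and use $\hat x^{*T}S(\theta^*)\dot{\hat x}^*=e_0^T\dot{\hat x}^*=0$. We obtain

$$\dot\theta^*=-\frac{2\theta^*f_uf_v}{\hat x^{*T}S'(\theta^*)\hat x^*}. \tag{5.6}$$

In particular, at a point $S$ where $f_u(S)=0$,

$$\dot\theta^*=0,\qquad \dot{\hat x}^*=-\theta^*f_v\,S(\theta^*)^{-1}u(\theta^*). \tag{5.7}$$

Fix $v\in\mathcal N$ with $f_v\not\equiv0$. Formula (5.6) with $u=v$ shows that $\theta^*$ is not constant on $\Lambda$. By analyticity, almost everywhere in $\Lambda$ we have $f_v\ne0$, and $\theta^*$ avoids any prescribed finite set.

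Suppose that $u\ne0$ but $f_u\equiv0$. Choose $S$ with $f_v(S)\ne0$ and $u(\theta^*)\ne0$. By (5.7),
$$\dot f_u=-\theta^*f_v\,u(\theta^*)^TS(\theta^*)^{-1}u(\theta^*)\ne0,$$
which is a contradiction. Since $f_u$ is analytic, (a) follows.

Let $\delta$ be the largest dimension of the spaces $\{u(\theta):u\in\mathcal N\}$. It is attained for all but finitely many $\theta$. An element of $\mathcal N$ is determined by its values at $p$ points, so $p\delta\ge\dim\mathcal N$. By (5.4), $\delta\ge n+1-i/p$.

For almost every $S\in\Lambda$, the vectors $u(\theta^*)$ with $f_u(S)=0$ therefore fill a space of dimension at least $\delta-1\ge n-i/p$. Formula (5.7) maps this space injectively into the range of the differential of $\hat x^*$. This proves (b). □

**Theorem 5.1.** Let $0\le d<n$ be an integer and let $N<p(n-d)$. Draw $S$ from any probability density on $\Omega$. Then every algorithm with $N$ evaluations which returns a set of dimension at most $d$ succeeds on $F_S$ with probability zero.

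**Proof.** Fix the seed, and let $E\subset\Omega$ be the set on which the algorithm succeeds. We prove by downward induction on the level that $E$ is null in every undecided cell.

On an undecided cell of level $N$, the returned set $\mathcal A$ is fixed. By Lemma 5.1(b), near almost every point of the cell some $d+1$ coordinates of $x^*$ define a submersion into $R^{d+1}$. The corresponding projection of $\mathcal A$ is a null set, and so is its preimage under a submersion. Hence $E$ is null in the cell.

Now let $\Lambda$ be undecided of level $i<N$. The next point $x_{i+1}$ is the same throughout $\Lambda$. Since $i<pn$, (5.4) gives $\dim\mathcal N>p$. Hence there is a nonzero $u\in\mathcal N$ with $u(\theta)^T\hat x_{i+1}=0$ for all $\theta$. This $u$ belongs to the space $\mathcal N$ of every cell of level $i+1$ contained in $\Lambda$. Each such cell that meets $\{f_u\ne0\}$ is therefore undecided. By induction, $E\cap\{f_u\ne0\}$ is null in each of these cells.

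The cells of level $i+1$ in $\Lambda$ are the fibres of the analytic map sending $S$ to the data (5.3) at $x_{i+1}$. This map has constant rank outside a relatively closed null set. There the constant rank theorem locally straightens the fibres, and Fubini's theorem shows that $E\cap\{f_u\ne0\}$ is null in $\Lambda$. By Lemma 5.1(a), so is $E\cap\Lambda$.

The cell $\Omega$ of level zero is undecided, since $f_{e_0}=1$. Thus $E$ is null in $\Omega$. Integration over the seed completes the proof. □

The lower bound also holds in the class of Theorem 3.1 when $n\ge\rho+k-1$. Indeed, take all $l_i=0$. Symmetric matrices of corank at least $k$ have codimension at least $k$. By Lemma 2.1, almost surely every $G(\mu)$ with $\mu\ne0$ has rank at least $n-k+1$, so (A3) holds.

Consequently, under (A1)–(A3) and for $n\ge\rho+k-1$, the least number $N$ of evaluations that locates a minimizer with probability one in a set of dimension at most $k+r-1$ satisfies

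$$\Big\lceil\frac k2\Big\rceil(n-k-r+1)\ \le\ N\ \le\ \Big\lceil\frac k2\Big\rceil n+k\binom{3k+r+3}{2}.$$

Since $F_S$ does not depend on the $l_i$, the bound is also valid when $\mathcal C$ is disclosed in advance. For extended conic functions with $n\geq4$, Algorithm 4.1 is therefore within four evaluations of the optimum.
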